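# A sharp worst-case limit on moment closures for two spiking network models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized activity equations add covariances to mean field theory in order to capture effects of order $1/N$ in a network of $N$ spiking neurons. One might expect higher cumulants to improve them further. We determine how much can be gained for two globally coupled deterministic networks with exponentially decaying synapses: excitatory nonleaky integrate-and-fire neurons and identical theta neurons. We allow every exchangeable initial ensemble in which any $k$ neurons are independent and distributed as in the asynchronous state. For $4\le k\le cN$, with $c>0$ a constant, the best closure of order $k$ predicts the mean synaptic drive at a given time with a worst-case error of order exactly $N^{-3/4}k^{-1/4}$. Mean field theory already attains this order. The lower bound also holds for $k<4$, so it applies to covariance closures. Guaranteeing an error $O(1/N)$ over these ensembles therefore requires cumulants of order proportional to $N$.

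## Introduction

A reduced description of a neural network is useful only if the variables it retains determine the quantities it predicts. Rate equations retain the mean activity, and the natural way to improve them is to retain correlations too. Building on kinetic theories of oscillators and neurons [2,3], Buice and Chow [1] derived closed equations for the means and covariances of a deterministic spiking network to order $1/N$. They proposed that the scheme extends to higher cumulants and higher orders in $1/N$. We ask how accurate any such extension can be, whatever equations it uses.

For other mean field systems there are strong positive results. Duerinckx [4] proved sharp correlation estimates and justified corrections to mean field for deterministic particles with smooth forces and independent initial states. Duerinckx and Jabin [5] treated singular forces in the presence of noise. Khoury and Jabin [6] allow correlated initial states without noise, for regular forces and under a condition on initial cumulants of all orders. These results do not cover noiseless neurons that interact through discrete spikes. We know of no earlier lower bound for arbitrary closures of such networks.

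Our answer combines two other lines of work. The first concerns sample quantiles. Bahadur and Kiefer [7] found that evaluating an empirical distribution function at a random point leaves a nonlinear remainder of size $N^{-3/4}$. Integration reduces this remainder to order $1/N$ [8]. For independent samples, the bias it causes is also only of order $1/N$ [9]. We show that the synaptic drive contains a remainder of this type.

The second line concerns $k$-wise independent variables. These reproduce the probability of a linear threshold event up to an error of about $k^{-1/2}$ [10,11]. We borrow two techniques from that literature. Our upper bound uses smoothing by band-limited functions, as in [12]. Our lower bound uses hypercontractivity and the duality between $L^1$ approximation and bounded functions orthogonal to low degrees, as in [13]. The new ingredients are matching bounds for the Bahadur–Kiefer type remainder, without logarithmic losses and for $k$ up to a multiple of $N$, and a reduction of the network dynamics to that remainder.

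## Approach

We measure the phase $\phi_i$ of neuron $i$ in cycles, so that it fires when $\phi_i$ reaches an integer. As in [1], the synaptic drive obeys

$$\dot u=-\beta u+\frac{\beta}{N}\sum_{j,l}\delta(s-t_j^l),\qquad \beta>0, \tag{1}$$

where $s$ is time and $t_j^l>0$ are the firing times. We take $u$ to be right continuous.

The *phase model*, which is the worked example of [1], is

$$\dot\phi_i=I+\gamma_i u. \tag{2}$$

Here $I>0$, and the law of $\gamma_i$ has compact support in $(0,\infty)$ and mean $\bar\gamma<1$. The asynchronous drive is $u_*=I/(1-\bar\gamma)$.

The *theta model* is $\dot\theta_i=1-\cos\theta_i+(1+\cos\theta_i)(I+\alpha u)$, with $I>0$ and $\alpha\ne0$ common to all neurons. Its asynchronous drive is the positive root of $\pi^2u_*^2=I+\alpha u_*$. Substituting $\tan(\theta/2)=-\pi u_*\cot\pi\phi$ gives

$$\dot\phi_i=u_*+Z(\phi_i)(u-u_*),\qquad Z(\phi)=\frac{\alpha}{\pi^2u_*}\sin^2\pi\phi. \tag{3}$$

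For this model we set $\gamma_i=\bar\gamma=1$.

We start from $u(0)=u_*$ and write $z_i=(x_i,\gamma_i)$, where $x_i=\phi_i(0)\in[0,1)$. In the asynchronous state, $x_i$ is uniform and independent of $\gamma_i$. Call this law $\mu$, and let $P=\mu^{\otimes N}$.

Let $\mathcal Q_k$ be the set of exchangeable laws of $(z_1,\dots,z_N)$ whose $k$-neuron marginal is $\mu^{\otimes k}$. Every $Q\in\mathcal Q_k$ gives the initial neuron density $N^{-1}\sum_i\delta_{z_i}$ the same cumulants up to order $k$. We write $E_Q$ for the mean under $Q$, and $E=E_P$.

A *closure of order $k$* is any rule that predicts $E_Qu$ from the model, $N$, $u(0)$ and these initial cumulants. The generalized activity equations of [1] are a closure of order two. A closure of order $k$ makes the same prediction for all members of $\mathcal Q_k$.

**Main result.** *Fix either model and a time $t>0$, and put $\varepsilon=N^{-3/4}k^{-1/4}$. There are constants $c,C>0$, depending only on the model and $t$, with the following properties. If $4\le k\le N$, then*

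$$|E_Q\,u(t)-u_*|\le C\varepsilon\qquad\text{for every }Q\in\mathcal Q_k. \tag{4}$$

*If $1\le k\le cN$, there is a symmetric function $H(z_1,\dots,z_N)$ with $|H|\le1$ such that $(1+qH)P\in\mathcal Q_k$ for all $|q|\le1$, and*

$$E[H\,u(s)]\ge c\,\varepsilon\qquad\text{for } t\le s\le t+c(Nk)^{-1/2}. \tag{5}$$

Thus every closure of order $k\le cN$ errs at time $t$ by at least $c\varepsilon$ on one of the two ensembles $(1\pm H)P$.

The exponents have a simple interpretation. Fluctuations of the drive displace all phases by a random amount of order $N^{-1/2}$. Statistics of order $k$ resolve this displacement only to within $h=(Nk)^{-1/2}$. The fraction of neurons in a window of width $h$ near threshold fluctuates by $(h/N)^{1/2}=\varepsilon$. An ensemble can correlate the unresolved displacement with that fluctuation while leaving every $k$-neuron marginal unchanged.

We first prove this for a static problem, and then reduce each network to it.

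### Formalism

Let $(\Omega,\mu)$ be a probability space, with $P$ and $\mathcal Q_k$ as above. A function has *degree at most $k$* if it is a sum of bounded measurable functions, each depending on at most $k$ of the $z_i$. Such a function has the same mean under all $Q\in\mathcal Q_k$. Constants $c,C$ may change between lines but never depend on $N$, $k$ or $Q$.

Let $\tau:\Omega\to(-v_0,v_0]\cup\{\infty\}$ have constant density $\rho>0$ on $(-v_0,v_0]$. Let $w$ be bounded, have mean zero, and not be almost everywhere constant on $\Omega_0=\{\tau=\infty\}$. Define

$$L=\frac1N\sum_i w(z_i),\qquad D(v)=\frac1N\sum_i d(z_i,v), \tag{6}$$

where $d(z,v)$ is $\mathbf 1\{\tau(z)\le v\}-\mathbf 1\{\tau(z)\le0\}$ minus its mean. Note that $d(z,v)+\rho v$ is nondecreasing in $v$. The object of study is $D(L)$.

We use three classical facts [14] about a sum of $n$ independent centered variables bounded by one, with total variance $V$:

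- Its moment of order $2j$ is at most $C_j(V^j+V)$ (Rosenthal).
- Its $L^{2m}$ norm is at most $C\sqrt{mn}$ (Hoeffding).
- Its distribution function is uniformly within $CV^{-1/2}$ of the Gaussian one with the same mean and variance (Berry–Esseen).

We also use that a polynomial $p$ of degree at most $k$ in independent uniform signs satisfies $\|p\|_2\le e^k\|p\|_1$ [15, Theorem 9.22].

For an increment $\Delta=D(v)-D(v')$ with $r=|v-v'|\ge1/N$, Rosenthal's inequality gives

$$E\Delta^4\le C(r/N)^2,\qquad E\Delta^8\le C(r/N)^4. \tag{7}$$

The first bound then holds under every $Q\in\mathcal Q_4$.

**A maximal inequality.** Let $X$ be a process on an interval $J$ of length $r\ge1/N$, with $X(v)+Cv$ nondecreasing. Suppose a weight $W\ge0$ satisfies

$$E_QW\le K,\qquad E_Q\big[W|X(v)-X(v')|^4\big]\le K\Big(\frac{|v-v'|}{N}\Big)^2\quad\text{for }|v-v'|\ge\frac1N. \tag{8}$$

Then the oscillation of $X$ on $J$ satisfies

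$$E_Q\big[W(\operatorname{osc}_JX)^4\big]\le CK(r/N)^2. \tag{9}$$

To see this, bisect $J$ repeatedly until the mesh lies in $[1/N,2/N)$. The largest of the $2^l$ increments at level $l$ has $L^4(W\,dQ)$ norm at most $K^{1/4}(r/N)^{1/2}2^{-l/4}$, and these bounds are summable. Between points of the last grid, monotonicity adds at most $C/N\le C(r/N)^{1/2}$. This proves (9).

Taking $W=1$ on the intervals $|v|\le2^nN^{-1/2}$ and summing over $n\ge0$ shows that, for $Q\in\mathcal Q_4$,

$$D_*=\sup_v\frac{|D(v)|}{1+\sqrt N|v|}\qquad\text{satisfies}\qquad\|D_*\|_{L^4(Q)}\le CN^{-3/4}. \tag{10}$$

In particular, $E|D(L)|\le CN^{-3/4}$.

**Regularity near the random point.** Let $4\le k\le N$ and $Q\in\mathcal Q_k$. Put $h=(Nk)^{-1/2}\ge1/N$ and $m=\lfloor k/2\rfloor$. The moment $E_QL^{2m}$ equals $EL^{2m}$. By Hoeffding's bound and $m!\ge(m/e)^m$, we can fix $\lambda\in(0,1]$, depending only on $\|w\|_\infty$, such that

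$$\frac{(2\lambda/h)^m}{m!}\,\|L^m\|_{L^2(Q)}\le2^{-m}. \tag{11}$$

For each $a\in\mathbb R$ we construct a weight $W\ge\mathbf 1\{|L-a|\le h\}$ that satisfies (8) with $X=D$ and $K=Ck^{-1/2}$. If $k<8$, take $W=1$. Otherwise take

$$W=\Phi\Big(\frac{L-a}{h}\Big),\qquad\Phi(v)=2\Big(\frac{\sin\lambda v}{\lambda v}\Big)^2.$$

First work under $P$, and split the neurons into two halves. Given either half, Berry–Esseen shows that $L$ lies in any specified interval of length $h$ with probability at most $C(h\sqrt N+N^{-1/2})\le Ck^{-1/2}$. Since $\Phi(v)\le C/(1+v^2)$, the conditional mean of $W$ is at most $Ck^{-1/2}$. Write $\Delta=\Delta_1+\Delta_2$ according to the halves. Then $\Delta^4\le8(\Delta_1^4+\Delta_2^4)$, and each $\Delta_j$ obeys (7). Conditioning on half $j$ in the term containing $\Delta_j$ gives (8) under $P$.

To pass to $Q$, note that $\Phi/2$ is the characteristic function of a law on $[-2\lambda,2\lambda]$, so $|\Phi^{(m)}|\le2(2\lambda)^m$. Expand $W$ in powers of $L$ through order $m-1$. For $p=1$ or $p=\Delta^4$, the product of $p$ with this Taylor polynomial has degree at most $m+3\le k$. Also, $p^2$ has degree at most $8\le k$. Cauchy–Schwarz and (11), applied to the Taylor remainder, give

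$$|E_Q[pW]-E[pW]|\le4\cdot2^{-m}(Ep^2)^{1/2}.$$

Together with (7) and $2^{-m}\le Ck^{-1/2}$, this proves (8) under $Q$.

Now let $O(r)=\sup_{|v|\le r}|D(L+v)-D(L)|$ for $r\ge h$. Applying (9) on $[a-2r,a+2r]$ gives

$$E_Q\big[O(r)^4\,\mathbf 1\{|L-a|\le h\}\big]\le Ck^{-1/2}(r/N)^2.$$

The event $n\le\sqrt N|L|<n+1$ is covered by $C\sqrt k$ such windows, and its probability is at most $C(1+n)^{-4}$. Using Cauchy–Schwarz on each of these events and summing over $n\ge0$, we obtain

$$\|O(r)\|_{L^2(Q)}\le C(r/N)^{1/2}\qquad(r\ge h). \tag{12}$$

Suppose $y$ is any random variable with $\|y-L\|_{L^2(Q)}\le C/N$. Then $Q(|y-L|>2^nh)\le C4^{-n}$, so

$$E_Q|D(y)-D(L)|\le E_QO(h)+C\sum_{n\ge0}2^{-n}\|O(2^{n+1}h)\|_{L^2(Q)}\le C\varepsilon. \tag{13}$$

The constants so far depend only on $\rho$, $\|w\|_\infty$ and the positive variance of $w$. The set $\Omega_0$ has played no role.

**The upper bound.** Fix a real Schwartz function $\varphi$ with integral one and Fourier transform supported in $[-\lambda,\lambda]$. Differentiating $\xi^m\hat\varphi(\xi)$ four times shows that

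$$(1+v^4)|\varphi^{(m)}(v)|\le C(1+m)^4\lambda^m\le C(2\lambda)^m.$$

Put $D_h(a)=\int D(a-hv)\varphi(v)\,dv$. By (12), $E_Q|D_h(L)-D(L)|\le C\varepsilon$.

The Taylor polynomial $\sum_{j<m}D_h^{(j)}(0)L^j/j!$ has degree at most $m$. For $|a|\le|L|$ we have $|D(a-hv)|\le D_*(1+\sqrt N|L|)(1+|v|)$. The Taylor remainder of $D_h(L)$ is therefore at most

$$C\,D_*\,(1+\sqrt N|L|)\,\frac{(2\lambda/h)^m|L|^m}{m!}.$$

By (10), (11) and Hölder's inequality with exponents $4,4,2$, its mean is at most $CN^{-3/4}2^{-m}\le C\varepsilon$. These bounds also hold under $P$, so $|E_QD(L)-ED(L)|\le C\varepsilon$.

Finally, $ED(L)=E\,d(z_1,L)$. Put $L'=L-w(z_1)/N$ and $r=\|w\|_\infty/N$. Monotonicity gives

$$d(z_1,L'-r)-2\rho r\le d(z_1,L)\le d(z_1,L'+r)+2\rho r.$$

The terms $d(z_1,L'\pm r)$ have mean zero under $P$, so $|ED(L)|\le C/N$. Since $1/N\le\varepsilon$, we conclude that

$$|E_QD(L)|\le C\varepsilon. \tag{14}$$

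**The lower bound.** We show that $D(L)$ is far in $L^1(P)$ from every function of degree at most $k$. Let $k\ge1$, and now set $h=(MNk)^{-1/2}$, where $M\ge1$ will be chosen at the end. Until then, constants do not depend on $M$. We assume that $Nh$ exceeds a large constant. Since $Nh\le\sqrt N$, this also makes $N$ large.

Fix a nonzero real Schwartz function $\psi(v)=\int\hat\psi(\xi)e^{i\xi v}d\xi$, with $\hat\psi$ supported in $1\le|\xi|\le2$. For $|a|\le N^{-1/2}$, put $\psi_a(v)=\psi((v-a)/h)$. We will see that $\psi_a(L)$ detects $D(L)$ but hardly detects functions of low degree.

Generate $P$ in two stages. First draw independent $z_i^+$ from $\mu$. If $z_i^+\in\Omega_0$, draw $z_i^-$ independently from $\mu(\cdot\,|\,\Omega_0)$, and otherwise set $z_i^-=z_i^+$. Then draw independent uniform signs $\sigma_i$ and put $z_i=z_i^{\sigma_i}$. Let $E_\sigma$ average over the signs alone.

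The function $D$ does not depend on the signs, whereas

$$L=\ell+\frac1N\sum_i b_i\sigma_i,\qquad \ell=E_\sigma L,\qquad b_i=\tfrac12\big(w(z_i^+)-w(z_i^-)\big).$$

Our assumption on $w$ gives $Eb_i^2=2\kappa$ for some $\kappa>0$. By Chebyshev's inequality, the first-stage event

$$\mathcal E=\Big\{\sum_i b_i^2\ge\kappa N,\quad|\ell|\le M_0N^{-1/2}\Big\}$$

satisfies $P(\mathcal E^c)\le C/N+C/M_0^2$.

For $1\le|\xi|\le2$, put $\vartheta_j=\xi b_j/(Nh)$, so that $|\vartheta_j|\le1$. Up to a factor of modulus one that does not depend on the signs,

$$e^{i\xi(L-a)/h}=\prod_j(\cos\vartheta_j+i\sigma_j\sin\vartheta_j).$$

Project this product onto polynomials of degree at most $k$ in the signs. The squared norm of the projection is the probability that independent Bernoulli variables with means $\sin^2\vartheta_j$ sum to at most $k$. On $\mathcal E$ it is therefore at most

$$2^k\prod_j\big(1-\tfrac12\sin^2\vartheta_j\big)\le2^k\exp\Big(-\tfrac14\sum_j\vartheta_j^2\Big)\le2^ke^{-\kappa Mk/4}.$$

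Any $p$ of degree at most $k$ in the $z_i$ is such a polynomial in the signs. Using Cauchy–Schwarz and $\|p\|_2\le e^k\|p\|_1$, and integrating against $\hat\psi$, gives

$$|E_\sigma[p\,\psi_a(L)]|\le Ce^{(2-\kappa M/8)k}\,E_\sigma|p|\qquad\text{on }\mathcal E. \tag{15}$$

Next consider $F_a(v)=(D(v)-D(a))\psi_a(v)$ and $V_a=\int F_a$. Since $\int\psi=0$, the function $\psi$ has a Schwartz primitive $\Psi$. With $\Psi(\infty)=0$,

$$V_a=-\frac hN\sum_i\Big[\Psi\Big(\frac{\tau(z_i)-a}{h}\Big)-E\,\Psi\Big(\frac{\tau(z_i)-a}{h}\Big)\Big].$$

Each bracket is bounded and has variance between $ch$ and $Ch$. Thus $ch^3/N\le EV_a^2\le Ch^3/N$, and Rosenthal's inequality gives $EV_a^4\le Ch^6/N^2$. By Hölder's inequality,

$$E|V_a|\ge\frac{(EV_a^2)^{3/2}}{(EV_a^4)^{1/2}}\ge ch^{3/2}N^{-1/2}.$$

The contribution of $\mathcal E^c$ is at most $\|V_a\|_2P(\mathcal E^c)^{1/2}$. Fixing $M_0$ sufficiently large, we obtain

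$$E[\mathbf 1_{\mathcal E}|V_a|]\ge ch^{3/2}N^{-1/2}. \tag{16}$$

Let $g$ be the Gaussian density with the mean and variance that $L$ has under $E_\sigma$. On $\mathcal E$ we have $g(a)\ge c\sqrt N$ and $|g'|\le CN$. Berry–Esseen and integration by parts give, on $\mathcal E$,

$$|E_\sigma F_a(L)-g(a)V_a|\le CN^{-1/2}\,\mathrm{TV}(F_a)+CN\int|v-a|\,|F_a(v)|\,dv,$$

where TV is total variation. The expected variation of $D$ on an interval is at most $2\rho$ times its length, so $E\,\mathrm{TV}(F_a)\le Ch$. Since $E|D(v)-D(a)|\le C(|v-a|/N)^{1/2}$, the last integral has mean at most $Ch^{5/2}N^{-1/2}$. Hence

$$E\big[\mathbf 1_{\mathcal E}|E_\sigma F_a(L)|\big]\ge h^{3/2}\big(c-C(Nh)^{-1/2}-CM^{-1/2}\big). \tag{17}$$

Let $p$ have degree at most $k$. In minimizing $E|D(L)-p|$, we may assume that it is at most $E|D(L)|$, the value at $p=0$. Then $E|p-D(a)|\le CN^{-3/4}=C(Mk)^{3/4}h^{3/2}$. Apply (15) to $p-D(a)$ and subtract from (17):

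$$E\big|(D(L)-p)\psi_a(L)\big|\ge h^{3/2}\Big(c-C(Nh)^{-1/2}-CM^{-1/2}-C(Mk)^{3/4}e^{(2-\kappa M/8)k}\Big).$$

Fix $M$ so large that the last two error terms total at most $c/4$ for all $k\ge1$. Then restrict $k/N$ to be small enough that $Nh=(N/Mk)^{1/2}$ is as large as required. The right side is now at least $ch^{3/2}/2$.

Sum over $a\in h\mathbb Z$ with $|a|\le N^{-1/2}$. There are at least $1/(h\sqrt N)$ terms, and $\sum_a|\psi_a|\le C$. It follows that

$$E|D(L)-p|\ge c(h/N)^{1/2}\ge c\varepsilon.$$

By the Hahn–Banach theorem in $L^1(P)$, for $1\le k\le cN$ there is a function $H$ with

$$|H|\le1,\qquad E[Hp]=0\ \text{ for all }p\text{ of degree at most }k,\qquad E[H\,D(L)]\ge c\varepsilon. \tag{18}$$

Averaging $H$ over permutations preserves (18). After this averaging, $(1+qH)P\in\mathcal Q_k$ for $|q|\le1$.

### Phase Model Example

We now show that the nonlinear part of $u(t)$ is $\beta D(L)$, up to a controlled error. All times lie in $[0,t+1]$. Norms are taken under an arbitrary $Q\in\mathcal Q_k$ with $k\ge4$, unless stated otherwise.

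Put $f=u-u_*$, $y(s)=\int_0^sf$ and $\omega_i=I+\gamma_iu_*$. By time $s$, neuron $i$ has fired $\lfloor x_i+\omega_is+\gamma_iy(s)\rfloor$ times. Define

$$A_s(v)=\frac1N\sum_i\lfloor x_i+\omega_is+\gamma_iv\rfloor-u_*s-\bar\gamma v. \tag{19}$$

For fixed $s$ and $v$, this has degree one and mean zero. Integrating (1) gives the exact equation

$$\dot y=-by+\beta A_s(y),\qquad b=\beta(1-\bar\gamma).$$

Write $A(y)$ for the function $s\mapsto A_s(y(s))$, and $*$ for convolution on $[0,s]$. Then

$$y=G*A(y)+r_0,\qquad f=\beta A(y)+G_1*A(y)+r_1, \tag{20}$$

where $G(s)=\beta e^{-bs}$, $G_1=-bG$ and $r_0=r_1=0$. So that the argument also serves for the theta model, we will allow any smooth kernels and any remainders with $\|r_j(s)\|_2\le C/N$.

Since $|A_s(v)|\le C(1+|v|)$, Gronwall's inequality gives a deterministic bound $|y|\le Y$. Introduce the mean zero sawtooth $S(x)=\lfloor x\rfloor-x+\frac12$, and set

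$$B_s(v)=\frac1N\sum_i\frac{\gamma_i}{\omega_i}S(x_i+\omega_is+\gamma_iv),\qquad\gamma^N=\frac1N\sum_i\gamma_i.$$

Both $A_s$ and $B_s$ become nondecreasing after adding $Cv$. On $[-Y,Y]$, the increments of their summands are bounded and centered, with variance at most $C|v-v'|$. Thus (9) applies with $W=1$, and for any fixed $Y$,

$$\Xi_s=|\gamma^N-\bar\gamma|+\sup_{|v|\le Y}\big(|A_s(v)|+|B_s(v)|\big)\qquad\text{satisfies}\qquad\|\Xi_s\|_4\le CN^{-1/2}. \tag{21}$$

The equation for $y$ then yields

$$\|y(s)\|_4+\|\dot y(s)\|_4\le CN^{-1/2}. \tag{22}$$

Integration in time removes the roughness of $A$, much as in [8]. Let $\Sigma$ be a primitive of $S$, and put

$$\Gamma(s)=\int_0^{y(s)}B_s(v)\,dv=\frac1N\sum_i\frac{\Sigma(x_i+\omega_is+\gamma_iy)-\Sigma(x_i+\omega_is)}{\omega_i}.$$

The arguments of $\Sigma$ are Lipschitz and strictly increasing in $s$. We may therefore differentiate almost everywhere, obtaining

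$$A_s(y)-A_s(0)=\dot\Gamma+(\gamma^N-\bar\gamma)y-\dot y\,B_s(y).$$

By (21) and (22), $\Gamma$ and the last two terms have $L^2$ norm at most $C/N$. Integration by parts gives, for any fixed smooth kernel $\tilde G$,

$$\big\|\tilde G*\big(A(y)-A(0)\big)(s)\big\|_2\le C/N. \tag{23}$$

Hence $\|y(t)-L\|_2\le C/N$, where $L=(G*A(0))(t)$ has the form (6) with

$$w(z)=\int_0^tG(t-s)\big(\lfloor x+\omega s\rfloor-u_*s\big)\,ds. \tag{24}$$

Since $G>0$, this function is strictly increasing in $x$ near $x=1$. In particular, it is not almost everywhere constant.

Choose $v_0$ with $2v_0\gamma<1$ for all possible $\gamma$. Let $\tau(z)$ be the unique $v\in(-v_0,v_0]$ for which $x+\omega t+\gamma v$ is an integer, or $\infty$ if there is none. Then $\tau$ has density $\rho=\bar\gamma$ on this interval. The sets $\Omega_0$ increase to full measure as $v_0\downarrow0$, so we can fix $v_0$ such that $w$ is not almost everywhere constant on $\Omega_0$. Enlarge $Y$ to exceed $v_0$ and $\|w\|_\infty$.

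For $|v|\le v_0$ we have exactly $A_t(v)-A_t(0)=D(v)$. At $v=y(t)$, the mean absolute error in this identity is at most

$$2E_Q\big[\Xi_t\mathbf 1\{|y(t)|>v_0\}\big]\le\frac{2}{v_0}\|\Xi_t\|_2\|y(t)\|_2\le\frac CN.$$

Combining this with (13), (20) and (23), we arrive at

$$u(t)=u_*+\Lambda+\beta D(L)+R,\qquad E_Q|R|\le C\varepsilon, \tag{25}$$

where $\Lambda=\beta A_t(0)+(G_1*A(0))(t)$ has degree one and mean zero. Equations (14) and (25) prove (4).

The remainder $R$ does not depend on $k$ or $Q$. Taking $k=N$ and $Q=P$ in (25) therefore gives $E|R|\le C/N$. For the function $H$ in (18),

$$E[Hu(t)]\ge\beta c\varepsilon-C/N=\varepsilon\big(\beta c-C(k/N)^{1/4}\big).$$

For $k/N$ sufficiently small, this proves (5) at $s=t$.

To obtain the whole time window, we show that

$$E|u(s)-u(t)|\le C(\delta/N)^{1/2}\qquad\text{if }t\le s\le t+\delta,\quad N^{-1}\le\delta\le N^{-1/2}. \tag{26}$$

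Work under $P$. By (22), $\|y(s)-L\|_2\le C/N$. Apply (13) with $k=N$ and with $\tau$ defined at time $s$. Treating the events $|y(s)|>v_0$ and $|L|>v_0$ as above gives $E|A_s(y(s))-A_s(L)|\le C/N$. The time derivative of $G_1*A(y)$ has $L^2$ norm at most $CN^{-1/2}$. Thus (20) implies

$$E|u(s)-u(t)|\le\beta E|X(L)|+C/N,\qquad X=A_s-A_t.$$

Write $X(v)=N^{-1}\sum_i\chi(z_i,v)$. The summands are bounded and centered, and $E|\chi(\cdot,v)|\le C\delta$ for every $v$. The oscillation of $\chi(z,\cdot)$ within distance $2\|w\|_\infty/N$ of any fixed point is bounded and has mean at most $C/N$.

Now condition on $z_3,\dots,z_N$, and compare $L$ with $N^{-1}\sum_{i\ge3}w(z_i)$. At the latter point, the first two summands are independent and centered. The bounds just stated give

$$|E[\chi(z_1,L)\chi(z_2,L)]|\le C(\delta/N+N^{-2}),\qquad E\chi(z_1,L)^2\le C(\delta+N^{-1}).$$

Therefore $EX(L)^2\le C\delta/N$, which proves (26).

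Take $\delta=c_1(Nk)^{-1/2}$, which is admissible when $c_1\le1$ and $k\le c_1^2N$. Since $|H|\le1$, the quantity $E[Hu(s)]$ differs from $E[Hu(t)]$ by at most $C\sqrt{c_1}\,\varepsilon$. Choosing $c_1$ small completes the proof of (5) for the phase model.

The discreteness of the spikes is essential here. Suppose that each neuron's spike count is replaced by $\Theta(\phi_i(s))-\Theta(x_i)$, where $\Theta$ is smooth and nondecreasing, with $\Theta(x+1)=\Theta(x)+1$. The corresponding centered process $A$ is then smooth. Consider

$$\dot y=-by+q\beta A_s(y),\qquad y(0)=0,\qquad 0\le q\le1.$$

Its solutions stay in a fixed rectangle in $(s,v)$, on which $\|A\|_{C^k}$ has a deterministic bound. The $j$th Taylor coefficient of $\dot y(t)$ at $q=0$ is $j$-linear in $A$, so it has degree at most $j$. Repeated differentiation in $q$, Gronwall's inequality and Sobolev embedding bound the $k$th derivative by $C_k\|A\|_{C^k}^k\le C_k\|A\|_{H^{k+2}}^k$. For even $k$, this last expression has degree at most $k$ and mean $O(N^{-k/2})$. With smooth pulses, then,

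$$|E_Qu(t)-Eu(t)|\le C_kN^{-k/2}\qquad(Q\in\mathcal Q_k,\ k\text{ even}),$$

and retaining more cumulants does yield higher powers of $1/N$.

### Theta Model Example

For (3), take $\omega_i=u_*$ and $\gamma_i=1$ in (19). The preceding proof of (4) and (5) applies once we find a bounded Lipschitz displacement $y$, with $y(0)=0$ and $u_*+\dot y>0$, that satisfies (20) and (22). We must also check that (24) is not constant.

For each $s$, follow the solution $\phi$ of $\dot\phi=u_*+Z(\phi)f$ backwards from $\phi(s)=0$. Define $y(s)$ by $\phi(0)=-u_*s-y(s)$. The flow preserves order and commutes with integer shifts. It crosses integers only upwards, since $Z(0)=0$. Neuron $i$ has therefore fired $\lfloor x_i+u_*s+y(s)\rfloor$ times, and

$$f(s)=-\beta\int_0^sf+\beta y(s)+\beta A_s(y(s)),\qquad y(s)=\int_0^sZ(\phi)f. \tag{27}$$

Differentiating the endpoint condition $\phi(s)=0$ with respect to $s$ gives

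$$u_*+\dot y(s)=u_*\exp\Big(-\int_0^sZ'(\phi)f\Big)>0.$$

By (27), $|f(s)|\le\beta|A_s(y(s))|+C\int_0^s|f|$. Since $|A|\le1$ in this model, $f$ and $y$ have deterministic bounds. Gronwall's inequality and (21) then give $\|f(s)\|_4\le CN^{-1/2}$. As $|y|+|\dot y|\le C\int_0^s|f|$, we obtain (22).

Along the backward trajectory, $|\phi(s')+u_*(s-s')|\le C\int_0^s|f|$. Put $\zeta(s)=Z(u_*s)$. Since $Z$ is even and Lipschitz,

$$y=\zeta*f+r,\qquad|r(s)|\le C\Big(\int_0^s|f|\Big)^2,$$

so $\|r(s)\|_2\le C/N$. Substituting in (27) gives a linear Volterra equation for $f$. Its solution has the form (20), with $\|r_j(s)\|_2\le C/N$. The kernels have Laplace transforms

$$\beta+\hat G_1(p)=\frac{\beta}{1+\beta/p-\beta\hat\zeta(p)},\qquad \hat G(p)=\frac{2\alpha\beta u_*}{(p+\beta)(p^2+4\pi^2u_*^2)-2\alpha\beta u_*},$$

where $\hat\zeta(p)=2\alpha u_*/[p(p^2+4\pi^2u_*^2)]$. Both kernels are exponential polynomials. The three poles of $\hat G$ sum to $-\beta$, so they are not all on the imaginary axis. Hence $G$ is not periodic.

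Let $T=1/u_*$ and $n_0=\lceil t/T\rceil$. For $x$ in an interval just below one, (24) gives

$$w'(x)=T\sum_{n=1}^{n_0}G\big(t-(n-x)T\big).$$

If $w$ were constant, analyticity would force $\sum_{j=0}^{n_0-1}G(s+jT)=0$ for all $s$. Subtracting the same identity at $s+T$ would give $G(s+n_0T)=G(s)$, a contradiction. This completes the proof of (4) and (5) for the theta model.

## Discussion

For both networks and $4\le k\le cN$, the best worst-case error of a closure of order $k$ over $\mathcal Q_k$ is of order $N^{-3/4}k^{-1/4}$. No choice of equations improves on mean field theory by more than a constant factor. This error exceeds the scale $1/N$ of the correction computed in [1] by a factor of order $(N/k)^{1/4}$. A guarantee of $O(1/N)$ thus requires $k$ to be proportional to $N$.

The usual assumption that correlations of each fixed order are small does not remove the obstruction. Take $k=\lfloor N^{1/2}\rfloor$ and $q=N^{-1/16}$. For the ensemble $(1+qH)P$, each fixed-order connected correlation between distinct neurons vanishes initially once $N$ is large. Its density relative to $P$ tends uniformly to one. Nevertheless, its mean drive at time $t$ differs from that of $P$ by at least $cN^{-15/16}$.

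These results do not contradict the expansion in [1] for exactly independent initial states. Indeed, (4) with $k=N$ proves that the correction to mean field is then $O(1/N)$. What they show is that this accuracy depends on information that the variables of the closure do not contain.

Our ensembles depend on the observation time, and the bias is established only on a short window. Some cancellation in time is unavoidable, since (20) and (23) show that the integrated drive has bias $O(1/N)$ throughout $\mathcal Q_4$. The window is still long enough to matter in mean square. By (5), every closure of order $k\le cN$ has an $L^2(0,t+1)$ error of at least $c/(N\sqrt k)$ on one of $(1\pm H)P$. For fixed $k$, this is as large in order as the $1/N$ correction itself.

We have not proved an upper bound over all of $\mathcal Q_k$ when $k<4$, although (10) and (25) give $O(N^{-3/4})$ for ensembles with uniformly bounded density relative to $P$. We have also not treated heterogeneous theta neurons, intrinsic noise, or synapses with a finite rise time. The last case lies between the discontinuous and smooth pulses considered here, and its optimal exponent remains to be determined.
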